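# The Wolfe Trust-Region Method without Bounded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gertz proved that a trust-region method with a Wolfe line search converges when its approximate Hessians $B_k$ are uniformly bounded. For objectives that are bounded below and have uniformly continuous gradients, we show that a subsequence of the gradients tends to zero whenever $\sum 1/G_k=\infty$. Here $G_k$ is the geometric mean of $\max(1,\|B_j\|)$ over $j\le k$, suitably weighted if the matrices are indefinite. The standard condition has the running maximum in place of $G_k$, and the classical trust-region method can fail under the new one. For positive semidefinite matrices, $C^2$ objectives and bounded iterates, we determine exactly which bounds on $\|B_k\|$ guarantee this conclusion.

We then consider BFGS with exact subproblem solutions, and limited-memory BFGS, on nonconvex objectives that are bounded below and have Lipschitz gradients. With no bound on the matrices, the same conclusion holds if the steps tend to zero, or if the radius is capped by any sequence that tends to zero. Under the usual local assumptions, a slowly decreasing cap preserves the superlinear convergence of BFGS.

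**Key words.** Unconstrained Optimization, Trust-Region Methods, Wolfe Conditions, BFGS Update, Unbounded Hessian Approximations.

## 1. Introduction

A smooth function $f:\mathbb R^n\to\mathbb R$ must often be minimized using only its values and gradients. A quasi-Newton method builds a matrix $B_k$ from the gradients it has seen and uses it in place of the Hessian. The resulting step can be poor far from a solution, so it is controlled by a line search or by a trust region.

Gertz [8] proposed a method that uses both. It searches along the trust-region step for a point satisfying the Wolfe conditions, and it uses the distance traveled to set the next radius. The BFGS update can then be applied at every iteration without loss of positive definiteness. The convergence theory in [8], however, assumes that $\{B_k\}$ is bounded. The BFGS update does not guarantee this, so the theory does not cover the method's main application.

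In this paper we weaken that assumption for general matrices and replace it for BFGS matrices. The key observation is that the radius records the step lengths: it can grow only in proportion to their product. This limits how often the step lengths can be small, and it leads to a convergence condition on the geometric mean of the norms of the matrices.

Sections 2–4 review earlier work and state the algorithm. Section 5 proves the geometric-mean theorem. Section 6 treats bounded iterates and gives a necessary and sufficient condition in the positive semidefinite case. Section 7 applies the theory to the BFGS update, and Section 8 gives two examples that mark the limits of the results.

## 2. Trust-Region Methods

We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean vector norm and the induced matrix norm. Given a symmetric matrix $B_k$ and a radius $\delta_k$, the trial step $s_k$ approximately solves

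$$\text{minimize }\ \mathcal Q_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to }\ |s|_k\le\delta_k. \tag{1}$$

The norms $|\cdot|_k$ may vary, provided that for some $\kappa\ge1$

$$\kappa^{-1}\|s\|\le|s|_k\le\kappa\|s\|\quad\text{for all $s$ and $k$}. \tag{2}$$

This covers the scaled norms of [8], whose scaling matrices are bounded and have bounded inverses. The customary accuracy requirement, due to Powell, is that for some $\tau>0$

$$-\mathcal Q_k(s_k)\ge\tau\|g_k\|\min(\delta_k,\|g_k\|/\|B_k\|). \tag{3}$$

Classical trust-region methods tolerate some growth in $B_k$. The work of Powell [18] and Toint [21] shows that $\liminf\|g_k\|=0$ if

$$\sum_{k=1}^\infty\frac1{1+\max_{j\le k}\|B_j\|}=\infty; \tag{4}$$

see also Conn, Gould, and Toint [3]. Grapiglia, Yuan, and Yuan [9] and, recently, Rieussec and Bastin [20] prove convergence under (4) for large families of radius rules. Following Leconte and Orban [11], Diouane, Habiboullah, and Orban [6] bound the number of iterations needed to reach $\|g_k\|<\epsilon$ when $\|B_k\|=O(k^q)$. Their bound is $O(\epsilon^{-2/(1-q)})$ for $0\le q<1$ and $\exp(O(\epsilon^{-2}))$ for $q=1$.

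These analyses bound the radius from below in terms of the running maximum of $\|B_j\|$. One large matrix therefore weakens the estimate at every later iteration. Our analysis uses no such lower bound.

## 3. Quasi-Newton Methods

Let $p_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS update

$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k} \tag{5}$$

preserves positive definiteness when $y_k^Tp_k>0$. Its last term has norm

$$\mu_k=\|y_k\|^2/y_k^Tp_k .$$

For a convex function with Lipschitz gradient, $\{\mu_k\}$ is bounded. Powell [17] used this fact to prove convergence of the line-search BFGS method. He controls the matrices through their traces, and the product of the step lengths through their determinants. We borrow his trace argument, and in our proof the radius plays the part of the determinant.

Without convexity, $\{\mu_k\}$ can be unbounded and the line-search method can fail. Dai [4] gives an example with Wolfe steps, and Mascarenhas [14] gives one with bounded level sets. Diao [5] gives examples for all Wolfe constants, which also apply to the limited-memory method of Liu and Nocedal [13].

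On the positive side, Pu and Yu [19] show that with exact line searches, for which BFGS and DFP generate the same points, a convergent sequence of iterates has a stationary limit. Li and Fukushima [12] obtain global convergence by skipping some updates. In Section 7 the line search is inexact, and no update is skipped or altered.

## 4. The Biased Wolfe Trust-Region Algorithm

Nocedal and Yuan [16] combine a trust region with backtracking. Gertz uses instead a form of the Wolfe conditions that allows for negative curvature. With

$$h_k=-g_k^Ts_k,\qquad \chi_k=\max(0,-s_k^TB_ks_k),\qquad x_{k+1}=x_k+\alpha_ks_k,$$

his conditions are

$$f_k-f_{k+1}\ge\eta_1(\alpha_kh_k+\tfrac12\alpha_k^2\chi_k), \tag{6}$$

$$|g_{k+1}^Ts_k|\le\omega(h_k+\alpha_k\chi_k). \tag{7}$$

Condition (7) implies

$$y_k^Ts_k+\omega\alpha_k\chi_k\ge(1-\omega)h_k. \tag{8}$$

**Algorithm 4.1.** *Biased Wolfe Trust-Region Algorithm with Optional Cap*

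Choose $0<\eta_1<\omega<1$, $\eta_1<\eta_2<1$, $0<\alpha_{\min}<1$, $\gamma_3>\nu\ge1$, caps $\Delta_k\in(0,\infty]$, a point $x_1$, and a radius $\delta_1>0$. For $k=1,2,\dots$, as long as $g_k\ne0$:

1. Compute an approximate solution $s_k$ of (1) with $|s_k|_k\le\delta_k$ and $h_k\ge0$.
2. Set $\rho_k=(f_k-f(x_k+s_k))/(h_k+\frac12\chi_k)$.
3. Find $\alpha_k>0$ satisfying (6) and (7), and set $x_{k+1}=x_k+\alpha_ks_k$.
4. Choose $\nu_k\in[1,\nu]$. If $\rho_k\ge\eta_2$ and $\alpha_k\ge\alpha_{\min}$, set $\hat\delta=\max(\delta_k,\alpha_k\nu_k|s_k|_k,\gamma_3|s_k|_k)$. Otherwise set $\hat\delta=\alpha_k\nu_k|s_k|_k$.
5. Set $\delta_{k+1}=\min(\hat\delta,\Delta_{k+1})$.

When every $\Delta_k$ is infinite, this is Algorithm 5.2 of [8]. Only Corollary 1(b) below requires a finite cap. A *run* is an infinite sequence of iterations of the algorithm. Conditions under which the line search succeeds are given in [8, Lemma 2].

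Theorem 1 of [8] states that $\liminf\|g_k\|=0$, and Theorem 2 of [8] states that $g_k\to0$ if the iterates are bounded. Both assume that $f$ is $C^2$ and bounded below, that (2) and (3) hold, and that $\{B_k\}$ is bounded. Both also require

$$\phi_k(\alpha_k)\le\phi_k(1),\quad\text{where }\ \phi_k(\alpha)=f(x_k+\alpha s_k)-f_k+\eta_1(\alpha h_k+\tfrac12\alpha^2\chi_k). \tag{9}$$

Our convergence proofs do not use (9).

Put $\Gamma=\gamma_3/\alpha_{\min}>1$. The first choice in Step 4 is made only when $\alpha_k\ge\alpha_{\min}$, so both choices satisfy

$$\delta_{k+1}\le\Gamma\alpha_k\delta_k\qquad\text{and}\qquad\delta_{k+1}\le\max(\delta_k,\Gamma\kappa\|p_k\|). \tag{10}$$

In particular, $\{\delta_k\}$ is bounded whenever $\{p_k\}$ is bounded.

## 5. First-Order Convergence

We work under the following assumptions.

**A1.** The function $f$ is continuously differentiable, $f_k\ge f_{\rm low}$ for all $k$, and (2) holds.

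**A2.** There are a constant $\tau>0$ and numbers $\beta_k\ge1$ such that

$$h_k+\tfrac12\chi_k\ge\tau\|g_k\|\min(\delta_k,\|g_k\|/\beta_k)\qquad\text{and}\qquad\chi_k\le\beta_k\|s_k\|^2. \tag{11}$$

Since $h_k+\frac12\chi_k\ge-\mathcal Q_k(s_k)$, Powell's condition (3) implies A2 with $\beta_k=\max(1,\|B_k\|)$. A smaller choice of $\beta_k$ will be useful in Section 7.

Define

$$G_k=\max_w\Big(\prod_{j=1}^k\beta_j^{w_j}\Big)^{1/(w_1+\dots+w_k)}, \tag{12}$$

where each $w_j$ ranges over $\{\frac12,1\}$, except that $w_j=1$ whenever $\chi_j=0$. For positive semidefinite matrices this is the geometric mean $(\beta_1\cdots\beta_k)^{1/k}$. In all cases, the weighted arithmetic-geometric mean inequality gives

$$G_k\le\max_{j\le k}\beta_j\qquad\text{and}\qquad G_k\le\Big(\frac2k\sum_{j=1}^k\beta_j^q\Big)^{1/q}\quad\text{for every }q>0. \tag{13}$$

Set $a=\min(1,\tau/\kappa^2)$ and $\theta=(1-\omega)\tau/(4\kappa)$, and fix $\epsilon>0$. If $g$ is uniformly continuous on the set of iterates, there is a $\lambda\ge1$ such that

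$$\|y_k\|\le\theta\epsilon\quad\text{whenever}\quad\|p_k\|\le\theta\epsilon/\lambda. \tag{14}$$

If $g$ has Lipschitz constant $L$ on that set, then $\lambda=\max(1,L)$ serves for every $\epsilon$. We rescale the radii and the reductions in $f$ by setting

$$C=\max\Big(\frac{2\Gamma^2}{\eta_1\tau a},\frac{2\kappa\lambda}{\eta_1\tau\theta}\Big),\qquad r_k=\frac{\delta_k}{a\epsilon},\qquad t_k=\frac{C(f_k-f_{k+1})}{\epsilon^2},\qquad t_0=r_1 .$$

Call the index $k$ *narrow* if $\beta_kr_k\le1$, and *wide* otherwise. Let $\ell_k=\frac12$ if $\chi_k>0$ and $\alpha_k<1$, and let $\ell_k=1$ otherwise. The first lemma describes a single iteration.

**Lemma 1.** *Let A1, A2 and (14) hold, and suppose that $\|g_k\|\ge\epsilon$.*

*(i) If $k$ is narrow, then $r_{k+1}\le t_k$ and $\beta_kt_k\ge1$.*

*(ii) If $k$ is wide, then $r_{k+1}/r_k\le\Gamma\alpha_k\le(\beta_kt_k)^{\ell_k}$.*

*Proof.* Let $k$ be narrow, so that $\delta_k\le a\epsilon/\beta_k$. By (11), $h_k+\frac12\chi_k\ge\tau\epsilon\delta_k$ and $\chi_k\le\beta_k\kappa^2\delta_k^2\le\tau\epsilon\delta_k$. Hence

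$$h_k\ge\tfrac12\tau\epsilon\delta_k\ge\frac{\tau\epsilon}{2\kappa}\|s_k\|.$$

Conditions (6) and (10) now give $f_k-f_{k+1}\ge\eta_1\alpha_kh_k\ge\eta_1\tau\epsilon\delta_{k+1}/(2\Gamma)$, and therefore $t_k\ge r_{k+1}$.

Dividing (8) by $\|s_k\|$ and using $\chi_k\le\beta_k\|s_k\|^2$, we obtain

$$\|y_k\|+\beta_k\|p_k\|\ge2\theta\epsilon .$$

By (14), this is impossible if $\|p_k\|<\theta\epsilon/(\lambda\beta_k)$. Consequently

$$f_k-f_{k+1}\ge\frac{\eta_1\tau\epsilon}{2\kappa}\|p_k\|\ge\frac{\eta_1\tau\theta\epsilon^2}{2\kappa\lambda\beta_k},$$

so $\beta_kt_k\ge1$.

Now let $k$ be wide. Then (11) gives

$$h_k+\tfrac12\chi_k\ge\tau a\epsilon^2/\beta_k. \tag{15}$$

By the definition of $\ell_k$, the right side of (6) is at least $\eta_1\alpha_k^{1/\ell_k}(h_k+\frac12\chi_k)$. Thus $\beta_kt_k\ge\Gamma^2\alpha_k^{1/\ell_k}\ge(\Gamma\alpha_k)^{1/\ell_k}$. The remaining inequality is (10). □

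We next multiply these estimates. The last of a string of wide iterations may reduce $f$ by an arbitrarily small amount, so we charge it to the iteration that precedes the string.

**Lemma 2.** *Let A1, A2 and (14) hold, suppose that $\|g_k\|\ge\epsilon$ for $k\le K$, and put $T=\sum_{j=0}^Kt_j$. There are numbers $u_j>0$ and $w_j\in\{\frac12,1\}$, with $w_j=1$ whenever $\chi_j=0$, such that $\sum_{j=1}^Ku_j\le2T$ and*

$$\beta_kT\prod_{j<k}(\beta_ju_j)^{w_j}\ge1\qquad(1\le k\le K). \tag{16}$$

*Proof.* A *block* is a maximal set of consecutive wide indices in $\{1,\dots,K\}$. If a block starts at $i$, then $i=1$ or $i-1$ is narrow, and in either case $r_i\le t_{i-1}$. For each $k$ in this block, Lemma 1(ii) gives

$$1<\beta_kr_k\le\beta_kt_{i-1}\prod_{j=i}^{k-1}(\beta_jt_j)^{\ell_j}. \tag{17}$$

Define

$$(u_j,w_j)=\begin{cases}(t_j,1)&\text{if $j$ is narrow,}\\ (t_{i-1},1)&\text{if $j$ ends a block that starts at $i$,}\\ (t_j,\ell_j)&\text{otherwise.}\end{cases}$$

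No $t_j$ is used more than twice, so $\sum u_j\le2T$.

The factor $(\beta_ju_j)^{w_j}$ is at least one when $j$ is narrow, by Lemma 1(i). The product of these factors over a whole block is at least one, by (17). Remove from (16) the factors of all narrow indices and whole blocks that precede $k$. If $k$ is narrow, what remains is $\beta_kT\ge\beta_kt_k\ge1$. If $k$ is wide, what remains is at least the right side of (17). □

The following is a weighted form of Carleman's inequality [10], and the proof adapts a standard one.

**Lemma 3.** *Let $u_j>0$, $\sum_{j=1}^K u_j\le2T$, $w_j\in[\frac12,1]$ and $W_k=1+\sum_{j<k}w_j$. Then*

$$\sum_{k=1}^K\Big(T\prod_{j<k}u_j^{w_j}\Big)^{1/W_k}\le180\,T .$$

*Proof.* We have the identity

$$T\prod_{j<k}u_j^{w_j}=k^{-W_k}\Big[k2^{-k}T\prod_{j<k}(ju_j)^{w_j}\Big]\Big[2^k\prod_{j<k}(k/j)^{w_j}\Big].$$

The second bracket is at most $2^kk^k/k!\le(2e)^k$, and $W_k\ge k/2$. Applying the weighted arithmetic-geometric mean inequality to the first bracket, we find

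$$\Big(T\prod_{j<k}u_j^{w_j}\Big)^{1/W_k}\le\frac{8e^2}{k^2}\Big(k2^{-k}T+\sum_{j<k}ju_j\Big).$$

Since $\sum_{k>j}k^{-2}\le1/j$, the sum over $k$ is at most $8e^2(T+2T)<180\,T$. □

These lemmas yield the main result.

**Theorem 1.** *Consider a run of Algorithm 4.1 that satisfies A1 and A2, and let $g$ be uniformly continuous on the set of iterates. If $\sum_k1/G_k=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$. More precisely, if $\|g_k\|\ge\epsilon$ for all $k\le K$, then*

$$\sum_{k=1}^K\frac1{G_k}\le180\Big(\frac{\delta_1}{a\epsilon}+\frac{C(f_1-f_{\rm low})}{\epsilon^2}\Big). \tag{18}$$

*If $g$ is Lipschitz continuous on the set of iterates, then $C$ may be taken independent of $\epsilon$.*

*Proof.* Take $u_j$ and $w_j$ from Lemma 2. The weights $(w_1,\dots,w_{k-1},1)$ are allowed in (12), so $G_k^{W_k}\ge\beta_k\prod_{j<k}\beta_j^{w_j}$. By (16),

$$\frac1{G_k}\le\Big(T\prod_{j<k}u_j^{w_j}\Big)^{1/W_k}.$$

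Lemma 3 and the definition of $T$ give (18). Since no $g_k$ vanishes, $\liminf\|g_k\|>0$ would make (18) valid for one $\epsilon$ and all $K$. Then $\sum1/G_k$ would converge. □

Theorem 1 contains Theorem 1 of [8]. Under the hypotheses made there, a run whose gradients are bounded away from zero has convergent iterates [8, Lemma 7], so uniform continuity on the iterates is automatic.

By (13), our condition follows from (4), and it is strictly weaker. Suppose that $\|B_k\|=2^k$ when $k$ is a power of two and $\|B_k\|\le1$ otherwise. The series in (4) then converges geometrically. Yet $G_k\le16$, and for a Lipschitz gradient (18) gives an $O(\epsilon^{-2})$ iteration bound. More generally, (18) gives the orders of [6] under the assumption $G_k=O(k^q)$ in place of $\|B_k\|=O(k^q)$.

## 6. Strengthening the Convergence Results

More can be said when the iterates are bounded. The next theorem contains Theorem 2 of [8], which is the case where $\mathcal K$ consists of all indices.

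**Theorem 2.** *Consider a run with bounded iterates that satisfies A1 and A2. Let $\mathcal K$ be an infinite set of indices on which $\beta_k$ is bounded. Suppose that either $\beta_{k+1}$ is also bounded for $k\in\mathcal K$, or $\chi_k=0$ for $k\in\mathcal K$. Then $g_k\to0$ along $\mathcal K$.*

*Proof.* Otherwise we may shrink $\mathcal K$ so that $\|g_k\|\ge2\epsilon>0$ on it. The gradient is uniformly continuous on the iterates, so Lemma 1 applies. Since $t_k\to0$, we have $\beta_kt_k\to0$ along $\mathcal K$. Hence all large $k\in\mathcal K$ are wide, and $\alpha_k\to0$ along $\mathcal K$. The radii are bounded, so $p_k$, $y_k$ and $\delta_{k+1}$ tend to zero along $\mathcal K$.

In the first case, $k+1$ is narrow and $\|g_{k+1}\|\ge\epsilon$ for large $k\in\mathcal K$. Then $\beta_{k+1}t_{k+1}\ge1$, which is impossible. In the second case, (8) gives $(1-\omega)h_k\le y_k^Ts_k\to0$, which contradicts (15). □

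We now determine exactly which bounds on positive semidefinite matrices guarantee convergence. The first part of the next lemma is Zoutendijk's inequality; see [15].

**Lemma 4.** *Let A1 and A2 hold, with $\chi_k=0$ and $\|y_k\|\le L\|p_k\|$ for all $k$. Then*

$$f_k-f_{k+1}\ge\frac{\eta_1(1-\omega)}{L}\,\frac{h_k^2}{\|s_k\|^2}. \tag{19}$$

*If $\|g_k\|\ge\epsilon>0$ for all large $k$, then $h_k\ge\tau\epsilon^2/\beta_k$ for all large $k$.*

*Proof.* By (8), $(1-\omega)h_k\le L\alpha_k\|s_k\|^2$, and (6) then gives (19). It follows that $h_k/\delta_k\le\kappa h_k/\|s_k\|\to0$. If $\|g_k\|\ge\epsilon$, the minimum in (11) therefore cannot equal $\delta_k$ for large $k$. □

Given numbers $b_k\ge1$ and a positive sequence $\{\xi_k\}$, consider the series

$$\sum_{k=1}^\infty\Big(\frac{\xi_{k+1}}{b_k\xi_k}+\frac1{b_k^2\xi_k^2}\Big). \tag{20}$$

When it converges for a bounded sequence $\{\xi_k\}$, we construct a run that fails. As in [4, 14], the iterates are chosen first and the function is fitted to them.

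**Lemma 5.** *Fix the parameters of Algorithm 4.1, with no cap and with the Euclidean or the infinity norm in (1). Suppose that (20) converges for a bounded positive sequence $\{\xi_k\}$. Then there are a dimension $n$, a function $f\in C^2(\mathbb R^n)$ with bounded level sets, and a run with $\inf\|g_k\|>0$. In this run $B_k$ is positive definite, $\|B_k\|\le b_k$, the step $s_k$ solves (1) exactly, and (9) holds.*

*Proof.* Changing one term if necessary, assume that $\xi_1=\delta_1$. Put $c_0=0$ and $c_k=1/(b_k\xi_k)$. Since $\sum c_k^2<\infty$, there are $\sigma_k>0$, $k\ge0$, with $\sum\sigma_k^2<\infty$ and $c_k/\sigma_k\to0$. Set

$$R_1=\xi_1,\qquad R_{k+1}=\xi_{k+1}+\sigma_{k-1}+\sigma_k .$$

Then $\{R_k\}$ is bounded, $c_kR_k\ge1/b_k$, and $\sum c_kR_{k+1}<\infty$ by the Cauchy–Schwarz inequality.

*The iterates.* By Assouad's embedding theorem [1], there are an integer $d$, a constant $A_0$ and a map $\Phi:\mathbb R\to\mathbb R^d$ such that

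$$|t-t'|^{1/2}\le\|\Phi(t)-\Phi(t')\|\le A_0|t-t'|^{1/2}\quad\text{for all }t,t'.$$

We use variables $x=(X,z)$, where $z\in\mathbb R$ and $X=(U,v,\zeta)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$. The components of $x_k$ are as follows.

- $U_k=\Phi(\vartheta_k)$, where $\vartheta_1=0$ and $\vartheta_{k+1}=\vartheta_k+\sigma_{k-1}^2+\sigma_k^2$.
- $v_1=0$ and $v_{k+1}=v_k+R_{k+1}E_k$. Here $E_k=\pm(1,0)$ for odd $k$ and $E_k=\pm(0,1)$ for even $k$, with the sign chosen so that $E_k^Tv_k\le0$. We put $E_0=0$.
- $\zeta_k=-R_{k+1}$ if $R_{k+1}\le R_k/4$, and $\zeta_k=0$ otherwise.
- $z_k=\sum_{j\ge k}c_jR_{j+1}$.

The sequence $\{x_k\}$ is bounded. Since $|\zeta_k|\le R_{k+1}$ and $|\zeta_{k+1}|\le R_{k+1}/4$, there is an $A\ge1$ with

$$R_{k+1}\le\|p_k\|_\infty\le\|p_k\|\le AR_{k+1}.$$

The first component separates the points:

$$\|X_j-X_k\|\ge\max(\sigma_{j-1},\sigma_{k-1})\qquad(j\ne k). \tag{21}$$

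Thus the open balls $D_k$ with center $X_k$ and radius $\sigma_{k-1}/3$ are disjoint. Let $\Theta$ be a smooth function that equals one near the origin and has compact support in the open unit ball. Define

$$\psi(X)=\sum_{k\ge1}c_{k-1}E_{k-1}^T(v-v_k)\,\Theta\big(3(X-X_k)/\sigma_{k-1}\big).$$

The $k$th term is supported in $D_k$, and its $C^2$ norm is $O(c_{k-1}/\sigma_{k-1})$, which tends to zero. The series therefore converges in $C^2$. Because $E_{k-1}^TE_k=0$, the function $\psi$ vanishes where the line through $X_k$ and $X_{k+1}$ meets $D_k$.

*The step lengths.* Let $\bar\alpha_k=AR_{k+1}/R_k$ if this number is at most $\frac14$, and let $\bar\alpha_k=4AR_{k+1}/R_k$ otherwise. The points $X_k+(X_{k+1}-X_k)/\alpha$ with $\alpha\in[\bar\alpha_k,2\bar\alpha_k]$ form a segment whose length equals its distance from $X_k$.

Suppose that $\psi$ had no zero on this segment. Being connected, the segment would lie in a single ball $D_j$, with $j\ne k$. Its length would be less than $2\sigma_{j-1}/3$, giving $\|X_k-X_j\|<\sigma_{j-1}$, contrary to (21). So we may choose $\alpha_k\in[\bar\alpha_k,2\bar\alpha_k]$ corresponding to a zero of $\psi$.

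Put $s_k=p_k/\alpha_k$ and $h_k=c_kR_{k+1}/\alpha_k$. Then

$$\|s_k\|\le R_k,\qquad\frac1{8Ab_k}\le h_k\le c_kR_k, \tag{22}$$

and either $\alpha_k>1$ or $\alpha_k\le\frac12$. Let $\mathcal J$ be the set of indices with $\alpha_k\le\frac12$. For $k\in\mathcal J$ we have $R_{k+1}\le R_k/4$, so the $\zeta$-component $\hat\zeta_k$ of $x_k+s_k$ satisfies

$$\hat\zeta_k\ge-R_{k+1}+\frac{3R_{k+1}}{4\alpha_k}\ge\frac{R_{k+1}}{4\alpha_k}\ge\frac{R_k}{8A}.$$

For these indices $R_k\ge\sigma_k$, and hence $h_k/\hat\zeta_k^2\le64A^2c_k/\sigma_k\to0$.

Define $V=0$ on $(-\infty,0]$. On $[0,\infty)$, define $V$ by $V(0)=V'(0)=0$ and

$$V''(\zeta)=8\sup_{k\in\mathcal J}\frac{h_k}{\hat\zeta_k^2}\min(1,2\zeta/\hat\zeta_k),$$

with $V=0$ if $\mathcal J$ is empty. The supremum is a uniform limit of finite maxima and vanishes at zero, so $V\in C^2$. Also $V\ge0$. For $k\in\mathcal J$ we have $V''\ge8h_k/\hat\zeta_k^2$ on $[\hat\zeta_k/2,\hat\zeta_k]$, and hence $V(\hat\zeta_k)\ge h_k$.

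*The function and the matrices.* Let $f(x)=z+\psi(X)+V(\zeta)$. Then $f_k=z_k$ and $g_k=(0,c_{k-1}E_{k-1},0,1)$, so

$$\|g_k\|\ge1,\qquad-g_k^Ts_k=h_k,\qquad f_k-f_{k+1}=\alpha_kh_k,\qquad g_{k+1}^Ts_k=0 .$$

The matrix

$$B_k=\frac{g_kg_k^T}{h_k}+I-\frac{s_ks_k^T}{\|s_k\|^2} \tag{23}$$

is positive definite and satisfies $B_ks_k=-g_k$. Thus $\chi_k=0$, and (6) and (7) hold.

We have $\phi_k(\alpha_k)=-(1-\eta_1)\alpha_kh_k$. Also $\phi_k(1)\ge-(1-\eta_1)h_k$ for every $k$, and $\phi_k(1)\ge\eta_1h_k$ for $k\in\mathcal J$. This proves (9). Step 4 gives $\delta_{k+1}\ge|p_k|_k\ge R_{k+1}$, and $\delta_1=R_1$. By (22), $s_k$ is feasible, and so it solves (1).

Finally, (22) shows that $\|B_k\|\le A_1b_k$ for a constant $A_1$. Divide $f$ and every $B_k$ by $A_1$, which does not change the iterates. To bound the level sets, add a smooth function of quadratic growth that vanishes on a ball containing all iterates and trial points in its interior. □

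**Theorem 3.** *Fix the algorithm as in Lemma 5, and let $b_k\ge1$. The following are equivalent.*

*(a) For every $n$ and every $f\in C^2(\mathbb R^n)$, we have $\liminf\|g_k\|=0$ in each run that has bounded iterates, satisfies (3), and uses positive semidefinite matrices with $\|B_k\|\le b_k$.*

*(b) The series (20) diverges for every bounded positive sequence $\{\xi_k\}$.*

*Proof.* Exact solutions of (1) satisfy (3), so Lemma 5 shows that (a) implies (b).

Conversely, consider a run as in (a) with $\|g_k\|\ge\epsilon>0$ for all $k$. Lemma 4 applies with $\beta_k=b_k$, so $h_k\ge\tau\epsilon^2/b_k$ for large $k$. By (6), (10) and (19),

$$f_k-f_{k+1}\ge\max\Big(\frac{\eta_1\tau\epsilon^2}{\Gamma}\,\frac{\delta_{k+1}}{b_k\delta_k},\ \frac{\eta_1(1-\omega)\tau^2\epsilon^4}{L\kappa^2}\,\frac1{b_k^2\delta_k^2}\Big).$$

Hence (20) converges for the bounded sequence $\xi_k=\delta_k$. □

Theorem 3 shows that Theorem 1 is sharp in two ways. First, let $\{b_k\}$ be nondecreasing with $\sum1/b_k<\infty$. Taking $\xi_k=1$ gives a failing run with $G_k\le b_k$.

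Second, the geometric mean cannot be replaced by any power mean of negative order. Take $(b_k,\xi_k)=(k,1)$ for odd $k$ and $(b_k,\xi_k)=(k^2,k^{-1/2})$ for even $k$. Every such mean of $b_1,\dots,b_k$ is $O(k)$, but (20) converges.

## 7. Convergence with the BFGS Update

We consider two versions of Algorithm 4.1.

In the *full version*, $B_1$ is positive definite, (5) is applied at every iteration, and $s_k$ solves (1) exactly. With no cap, this is the biased method tested in [8].

In the *limited-memory version*, $s_k$ need only satisfy (3). The matrix $B_k$ is obtained from $\pi_kI$ by applying (5) with the pairs $(p_j,y_j)$ for $\max(1,k-m)\le j<k$. We require $0<\pi_k\le\bar\pi+\mu_{k-1}$, where $\bar\pi\ge0$ is a constant and $\mu_0=0$. This allows a constant $\pi_k$, and also the usual scaling $\pi_k=\mu_{k-1}$ for $k\ge2$.

In both versions (8) gives $y_k^Tp_k>0$, so every $B_k$ is positive definite and $\chi_k=0$.

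**Lemma 6.** *Let A1 hold. In either version, A2 holds with numbers $\beta_k$ that satisfy*

$$\sum_{j=1}^k\beta_j\le\Lambda_0k+\Lambda\sum_{j=1}^k\mu_j \tag{24}$$

*for a constant $\Lambda_0$. In the limited-memory version $\Lambda=m+1$. In the full version $\Lambda=1$, $\tau=1/(4\kappa)$, and*

$$s_k^TB_ks_k\le h_k,\qquad\|g_k\|\le\|B_ks_k\|+\kappa h_k/\delta_k. \tag{25}$$

*Proof.* An update with the pair $(p_j,y_j)$ increases the norm of a positive definite matrix by at most $\mu_j$. In the limited-memory version, (24) therefore holds with $\beta_k=\max(1,\|B_k\|)$ and $\Lambda_0=1+\bar\pi$.

In the full version, put $v=-(g_k+B_ks_k)$. Optimality gives $v^Ts\le v^Ts_k$ for every feasible $s$. The feasible set contains the Euclidean ball of radius $\delta_k/\kappa$, so $v^Ts_k\ge\delta_k\|v\|/\kappa$. Since $h_k=s_k^TB_ks_k+v^Ts_k$, both parts of (25) follow.

Now take

$$\beta_k=\max\big(1,\|B_ks_k\|^2/s_k^TB_ks_k\big).$$

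If $\|B_ks_k\|\ge\frac12\|g_k\|$, then $h_k\ge s_k^TB_ks_k\ge\|g_k\|^2/(4\beta_k)$. Otherwise (25) gives $h_k\ge\|g_k\|\delta_k/(2\kappa)$. This proves A2. Taking traces in (5), we find

$$0<\operatorname{tr}B_{k+1}=\operatorname{tr}B_1-\sum_{j=1}^k\frac{\|B_js_j\|^2}{s_j^TB_js_j}+\sum_{j=1}^k\mu_j,$$

which gives (24) with $\Lambda_0=1+\operatorname{tr}B_1$. □

Without convexity we cannot bound $\mu_k$ by a constant. We can, however, compare it with $\beta_k$ and absorb it into the left side of (24).

**Theorem 4.** *Consider a run of either version. Let A1 hold, and let $g$ have Lipschitz constant $L$ on the set of iterates. Then*

$$\liminf_{k\to\infty}\|g_k\|^2\le\frac{\Lambda L}{(1-\omega)\tau}\,\limsup_{k\to\infty}\|y_k\|\,\|s_k\|. \tag{26}$$

*Proof.* If (26) fails, there are $\epsilon>0$ and $S>0$ such that $\|g_k\|\ge\epsilon$ and $\|y_k\|\|s_k\|\le S$ for all large $k$, and

$$c=\frac{\Lambda LS}{(1-\omega)\tau\epsilon^2}<1 .$$

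By (8) and Lemma 4, for large $k$,

$$\mu_k\le\frac{L\|p_k\|\|y_k\|}{(1-\omega)\alpha_kh_k}=\frac{L\|s_k\|\|y_k\|}{(1-\omega)h_k}\le\frac c\Lambda\,\beta_k .$$

Substitution in (24) gives $(1-c)\sum_{j\le k}\beta_j=O(k)$. By (13), $\{G_k\}$ is bounded. Theorem 1 then gives $\liminf\|g_k\|=0$, a contradiction. □

**Corollary 1.** *Consider a run of either version, with norms satisfying (2). Suppose that $f$ is bounded below and has a Lipschitz gradient on $\mathbb R^n$, or that $f\in C^2$ and the iterates are bounded. Then $\liminf\|g_k\|=0$ in each of the following cases:*

*(a) $x_{k+1}-x_k\to0$;*

*(b) $\Delta_k\to0$.*

*In particular, if the iterates converge, their limit is stationary, with or without a cap.*

*Proof.* Under either hypothesis $g$ is Lipschitz and bounded on the iterates. In the first case, boundedness follows from $\|g_k\|^2\le2L(f_k-\inf f)$.

In case (a), $y_k\to0$, and $\{s_k\}$ is bounded by (10). In case (b), $s_k\to0$ and $\{y_k\}$ is bounded. In both cases the right side of (26) is zero. □

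Radii that tend to zero have been used before, for example by Fan, Ai, and Zhang [7]. Also, a cap proportional to $\|g_k\|/\|B_k\|$ would give convergence directly from (19). The cap in (b) is independent of the matrices and of $f$, and it may decrease arbitrarily slowly. We now show that a slowly decreasing cap does not harm the local rate.

We use two results of Byrd and Nocedal [2, Theorems 2.1 and 3.2]. They apply to any sequence generated by (5) from a positive definite $B_1$, with $y_k^Tp_k>0$ for all $k$.

**B1.** If $y_k^Tp_k/\|p_k\|^2$ is bounded away from zero and $\{\mu_k\}$ is bounded, there is an $M$ with the following property. For every $k$, at least half of the indices $j\le k$ satisfy $\|B_jp_j\|\|p_j\|\le Mp_j^TB_jp_j$.

**B2.** If $\sum\|y_k-Hp_k\|/\|p_k\|<\infty$ for a symmetric positive definite $H$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $\|(B_k-H)p_k\|=o(\|p_k\|)$.

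**Theorem 5.** *Let $f\in C^2$, let (2) hold, and let a run of the full version converge to $x^*$. Suppose that $\nabla^2f$ is Lipschitz near $x^*$ and that $H=\nabla^2f(x^*)$ is positive definite. Let $\eta_2<\frac12$, and let $\alpha_k=1$ whenever this value satisfies (6) and (7). Suppose that there is no cap, or that $\{\Delta_k\}$ is nonincreasing with $\Delta_k^{1/k}\to1$. Then $p_k=-B_k^{-1}g_k$ for all large $k$, and the convergence is Q-superlinear.*

*Proof.* By Corollary 1, $g(x^*)=0$. We also have

$$\|y_k-Hp_k\|=O\big((\|x_k-x^*\|+\|x_{k+1}-x^*\|)\,\|p_k\|\big),$$

so B1 applies. For the indices it provides, (25) gives $\|g_j\|\le(M+\kappa^2)h_j/\|s_j\|$. By (19) and strong convexity near $x^*$, each sufficiently late iteration of this kind reduces $f_j-f(x^*)$ by a fixed factor. The other iterations do not increase it. Hence $x_k\to x^*$ R-linearly, and B2 applies.

Since $\{B_k^{-1}\}$ is bounded, (25) gives $\|s_k\|^2=O(h_k)$. Thus $\|s_k\|=O(\|g_k\|)\to0$. Put $\varsigma_k=s_k^TB_ks_k/h_k\in(0,1]$. Taylor's theorem and B2 give

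$$\rho_k=1-\tfrac12\varsigma_k+o(1),\qquad g(x_k+s_k)^Ts_k=-h_k(1-\varsigma_k+o(1)),\qquad y_k^Ts_k=\alpha_kh_k(\varsigma_k+o(1)).$$

For large $k$ it follows that $\rho_k\ge\eta_2$, so the unit step satisfies (6). If $\alpha_k\ne1$, the unit step must violate (7), and then $\varsigma_k\le1-\omega+o(1)$. In that case (8) gives $\alpha_k\ge1-o(1)$.

Consequently the first choice in Step 4 is made at every iteration from some index $K$ onward. Hence $\delta_k\ge\min(\delta_K,\Delta_k)$ for $k\ge K$. The vectors $B_k^{-1}g_k$ tend to zero R-linearly, so they are eventually feasible. Then $s_k=-B_k^{-1}g_k$ and $\varsigma_k=1$, and therefore $\alpha_k=1$ for large $k$. Finally,

$$\|g_{k+1}\|=\|y_k-B_kp_k\|=o(\|p_k\|)=o(\|g_k\|).$$

Since $H$ is nonsingular, this proves Q-superlinear convergence. □

For example, the cap $\Delta_k=\Delta_1/\log(k+e-1)$ satisfies the requirements of both Corollary 1(b) and Theorem 5.

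## 8. Examples

**Example 1.** Theorem 1 does not hold for the classical trust-region method. Consider the common rule that doubles the radius after a very successful boundary step and divides it by four after a rejected step. Let $f$ be smooth with compact support, and let $f(u,z)=-u+z^2$ on the ball of radius $10$ about the origin. Start at the origin with $\delta_1=1$, and use the Euclidean norm.

If $\delta_k\le k^{-5/4}$, take $B_k=I$. The solution $(\delta_k,0)$ of (1) achieves more than the predicted reduction, so it is accepted and the radius doubles. Otherwise take $s_k=(\delta_k^2/8,\delta_k/2)$ and define $B_k$ by (23). Since $\delta_k\le2$, this step solves (1), and $\|B_k\|\le1+8/\delta_k^2$. The step increases $f$ and is rejected.

The accepted steps have total length at most $\sum k^{-5/4}<5$, so $\|g_k\|=1$ for all $k$. By induction $\delta_k\ge k^{-5/4}/4$. Hence at most $k/3+O(\log k)$ of the first $k$ steps are rejected, and their matrices have norm $O(k^{5/2})$. Thus $G_k=O(k^{5/6})$ and $\sum1/G_k=\infty$.

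**Example 2.** The alternatives (a) and (b) cannot simply be deleted from Corollary 1. The following orbit has the same zigzag form as that of Diao [5]. Let

$$f(u,z)=\frac{3}{\ln2}\,2^{-u}+Z(z)\cos\pi u,$$

where $Z$ is smooth, has compact support, and equals $z$ on $[-1,1]$. Modify $f$ for $u<0$ so that it is bounded below with a globally Lipschitz gradient. Put

$$x_k=\big(k,(-\tfrac12)^k\big),\qquad B_k=\operatorname{diag}\big(3\cdot2^{-k},\ 2^{k+1}/3\big).$$

Then $g_k=(-3\cdot2^{-k},(-1)^k)$ and $p_k=-B_k^{-1}g_k$. With $s_k=p_k$ we have

$$h_k=\tfrac92\,2^{-k},\qquad g_{k+1}^Ts_k=0,\qquad f_k-f_{k+1}=\Big(1+\frac3{\ln2}\Big)2^{-k-1}>\tfrac12h_k .$$

The update (5) becomes $B_k+(y_ky_k^T-g_kg_k^T)/h_k$, which equals $B_{k+1}$.

Use the infinity norm, $\delta_1=1$ and no cap. Then $\|s_k\|_\infty=1\le\delta_k$ for all $k$. For any $\eta_1\le\frac12$, this is a run of the full version with unit step lengths and $\|g_k\|\ge1$. The parameter values used in the experiments of [8] are included.

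## 9. Conclusion

For the Wolfe trust-region method, the running maximum in the classical growth condition can be replaced by a geometric mean. For positive semidefinite models and bounded iterates, Theorem 3 identifies the admissible bounds exactly.

On smooth nonconvex functions, the full and limited-memory BFGS versions cannot converge to a nonstationary point. Under the assumptions of Corollary 1, any vanishing cap on the radius ensures that they meet every positive gradient tolerance. That guarantee concerns a subsequence: we have not shown that the whole sequence of gradients tends to zero when the iterates do not converge.
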